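\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[small,compact]{titlesec}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the number of grid cell populations\\ needed to compute displacement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Can a small displacement be inferred from the change it causes in the firing rates of grid cells, with no knowledge of the animal's location? By counting unknowns, Papadimitriou suggested that this takes $2d$ populations of cells in $d$ dimensions. We determine the number in a first-order, noiseless model, in which each population contributes one continuously differentiable periodic tuning curve, and the curves may differ in shape. With $d+1$ populations, every decoder makes a relative error of at least $100\%$ somewhere. With $d+2$ populations, one explicit decoder achieves any prescribed relative error $\eps>0$ at every location and in every direction, for suitable tuning curves. Thus five populations suffice in three dimensions. The saving has a price: with fewer than $2d$ populations, the ratio of the largest to the smallest Fisher information must grow at least as a power of $1/\eps$. If the Fisher information is required to be uniform, and the error is averaged over locations, then exactly $2d$ populations are needed. The count $d+2$ extends to other compact spaces with a moving frame, such as the rotations of the head.

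\section{Introduction}

The firing rate of a grid cell is a periodic function of the animal's location \cite{Haft}, and these cells are thought to take part in path integration \cite{Mcnau}. Papadimitriou \cite{P} studied the tuning curves that are most sensitive to a small displacement, and then asked how the displacement could be read out. The difficulty is that the change in a firing rate depends on the location as well as on the displacement, and the location is what the integrator is trying to find. Each population supplies one equation, and in $d$ dimensions there are $2d$ unknowns. This led him to predict two populations on the line, four in the plane, and six in space.

But the readout does not have to find all $2d$ unknowns, and having enough equations does not make their solution unique. How many populations are really needed? We answer this question for the first-order equations considered in \cite{P}, allowing each population an arbitrary continuously differentiable periodic tuning curve.

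For a readout of arbitrarily high accuracy, the answer is $d+2$. With $d+1$ populations there is always a displacement whose estimate has no positive component in the true direction. With one more population, the relative error can be made smaller than any $\eps>0$, at all locations and in all directions. The decoder is a short formula that does not depend on $\eps$.

The idea is as follows. If firing rates could grow without bound, then $d$ of them could simply report the $d$ coordinates. To be periodic they must occasionally be reset. With two additional populations, a reset can follow a curve whose velocity the decoder maps to zero. The decoder is nonlinear, and it is misled if two resets occur at the same place. The main step is therefore to make the $d$ coordinates take turns, although each of them must be reset along every path that winds around its own direction of the torus.

The number $2d$ reappears when we ask for sensitivity as well. With fewer than $2d$ populations the readout is never exact, and error $\eps$ forces the Fisher information to vary, over locations and directions, by at least a power of $1/\eps$. Conversely, $2d$ populations can have perfectly uniform Fisher information and arbitrarily small \emph{mean} error. If nearly uniform information is enough, their tuning curves can be shifts of a single function, as proposed in \cite{P}. This function is built from the non-sinusoidal optimal curves found in that paper.

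\paragraph{Related work:}
The need for a readout that does not use the location was also pointed out by Moazzezi \cite{M}, who proposed a recurrent network for the purpose. Fisher information has been used to compare grid lattices in two and three dimensions \cite{MSH}. Positions and goal vectors can be decoded from grid activity \cite{SMH,Bush}, but these decoders see the activity patterns themselves, whereas ours sees only their difference. Uniform Fisher information under independent Gaussian noise is the conformal isometry condition of \cite{Gao,Xu}, and the number of cells needed to meet that condition is studied in \cite{Sch}. See \cite{DW} for a recent review.

The closest mathematical results concern parallel tangents. Segre \cite{Seg} constructed closed space curves with no two parallel tangent lines (see also \cite{GS}). In our terms, such a curve gives an exact readout with three populations for $d=1$, so that case is essentially classical. A product of such curves gives $3d$ populations, the best upper bound that we can extract from the literature. Harrison's totally nonparallel immersions \cite{Har}, from which the location can be recovered too, give $4d-1$. Our construction uses fast oscillations in the manner of Nash \cite{Nash} and Gromov \cite{Gro}, and staggered families of disjoint sets, as in Ostrand's form of Kolmogorov's superposition theorem \cite{Ost}. It is also reminiscent of Kaufman's rank-one map of a cube onto a square \cite{Kau}. Our lower bounds rest on two classical facts: the Borsuk--Ulam theorem, and the homotopy invariance of the integral of a Jacobian (see \cite{FL} for related bounds on maps of tori).

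\section{$d+1$ populations are not enough}
\label{sec:lower}

Locations are points of the torus $\T^d=\R^d/\Z^d$, with $d\ge1$. As in Section 4 of \cite{P}, each population contributes one firing rate. A \emph{code} with $m$ populations is thus a $C^1$ map
\[
F=(f_1,\dots,f_m):\T^d\to\R^m,
\]
whose components are the tuning curves. Adding constants makes the rates positive and affects nothing below. We write $A_x$ for the derivative of $F$ at $x$, an $m\times d$ matrix. To first order, a displacement $v$ at location $x$ changes the rates by $A_xv$.

A \emph{decoder} is any function $D:\R^m\to\R^d$, continuous or not. Its relative error at $x$ is
\[
E(x)=\sup_{v\neq0}\frac{|D(A_xv)-v|}{|v|}.
\]
The \emph{worst-case error} is $\sup_xE(x)$. The \emph{mean error} is $\int_{\T^d}E(x)\,dx$, understood as an upper integral if $E$ is not measurable. The decoder that always answers zero has error $1$. These errors are present even without noise, to which we return in Section \ref{sec:price}.

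Suppose that $m\le d+1$, and that some decoder always gets the direction right to within less than a right angle:
\begin{equation}\label{eq:acute}
\langle D(A_xv),v\rangle>0\qquad\text{for all $x$ and all $v\neq0$.}
\end{equation}
We shall derive a contradiction. By adding constant tuning curves we may assume that $m=d+1$. Each $A_x$ is injective, since otherwise \eqref{eq:acute} would fail for $v$ or for $-v$, with $v$ in the kernel. It follows that the set $Y=\{(x,v):|A_xv|=1\}$ is compact.

For $y$ in the unit sphere $S^d\subset\R^{d+1}$, consider the displacements that can produce it:
\[
W(y)=\{v: A_xv=y\text{ for some }x\}.
\]
Clearly $W(-y)=-W(y)$. Moreover $W(y)$ is not empty. Indeed, take a unit vector $\ell\perp y$ and a point $x$ at which $\langle\ell,F\rangle$ is largest. The image of $A_x$ lies in $\ell^\perp$ and has dimension $d$, so it equals $\ell^\perp$ and contains $y$.

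Now fix $y_0\in S^d$. The set
\[
\{A_xv:(x,v)\in Y,\ \langle D(y_0),v\rangle\le0\}
\]
is compact, and by \eqref{eq:acute} it does not contain $y_0$. Hence, for all $y$ near $y_0$, the fixed vector $D(y_0)$ has positive inner product with every element of $W(y)$. Averaging finitely many such vectors with a partition of unity, we obtain a \emph{continuous} map $g:S^d\to\R^d$ with $\langle g(y),v\rangle>0$ for all $v\in W(y)$. For any such $v$ we also have $\langle g(-y),v\rangle<0$. Therefore $g(y)\neq g(-y)$ for every $y$, which contradicts the following theorem \cite{Mat}.

\begin{theorem}[Borsuk--Ulam, 1933]
Every continuous map $g:S^d\to\R^d$ satisfies $g(y)=g(-y)$ for some $y$.
\end{theorem}

Since $\langle u,v\rangle\le0$ implies $|u-v|\ge|v|$, we have proved:

\begin{theorem}\label{thm:lower}
For every code with at most $d+1$ populations and every decoder, there are $x$ and $v\ne0$ with $\langle D(A_xv),v\rangle\le0$. In particular, the worst-case error is at least $1$.
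\end{theorem}

For example, two sinusoids a quarter period apart determine the size of a step on the circle, but not its sign: a step forward at $x$ looks like a step backward half a period away.

The interlaced arrangements of four and six populations in \cite{P} have a similar ambiguity, whatever the tuning curve and the period lattice. In them the curves are $f(x+a)$, with $a$ ranging over a subgroup of the torus of order $2d$. This subgroup has an element $c$ of order two. The map $F(x)+F(x+c)$ has at most $d$ distinct components, so its derivative has rank less than $d$ at a maximum of one of them. At that point $A_xv=A_{x+c}(-v)$ for some $v\neq0$, and the worst-case error is again at least $1$.

\section{$d+2$ populations suffice}
\label{sec:upper}

In this section and the next, $C$ denotes positive constants that depend only on $d$, and $\e_1,\dots,\e_d$ is the standard basis of $\R^d$.

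\paragraph{The decoder.}
Identify $\R^{d+2}$ with $\R^d\times\C$, and define
\begin{equation}\label{eq:decoder}
\begin{aligned}
D(z,y)&=z+\phi(y),\\
\phi(re^{i\theta})&=r\,\bigl(\cos3\theta,\ \cos5\theta,\ \dots,\ \cos(2d+1)\theta\bigr).
\end{aligned}
\end{equation}
All the frequencies are odd, so the formula for $\phi$ is valid for negative $r$ too. Consequently
\begin{equation}\label{eq:rule}
D\bigl((v,0)+\lambda w\bigr)=v+\lambda D(w)\qquad(v\in\R^d,\ w\in\R^{d+2},\ \lambda\in\R).
\end{equation}
Also $D$ is Lipschitz, because $\phi$ is homogeneous of degree one and smooth on the unit circle.

\paragraph{The resets.}
For $j=1,\dots,d$ let
\[
u_j(t)=2\cos\bigl((2j+1)\pi t\bigr)\,e^{i\pi t}=e^{2\pi i(j+1)t}+e^{-2\pi ijt}.
\]
This function has period $1$ and mean zero. The $l$th coordinate of $\phi(u_j(t))$ is
\[
2\cos\bigl((2j+1)\pi t\bigr)\cos\bigl((2l+1)\pi t\bigr)=\cos\bigl(2\pi(j+l+1)t\bigr)+\cos\bigl(2\pi(j-l)t\bigr),
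\]
so $\phi(u_j)$ is smooth, has period $1$, and has mean $\e_j$. Hence the smooth curve
\[
\Gamma_j(t)=\int_0^t\bigl(-\phi(u_j(\tau)),\,u_j(\tau)\bigr)\,d\tau
\]
has bounded derivative and satisfies
\begin{equation}\label{eq:reset}
\Gamma_j(t+1)=\Gamma_j(t)-(\e_j,0),\qquad D(\Gamma_j'(t))=0.
\end{equation}
That is, one trip along $\Gamma_j$ lowers the $j$th firing rate by one unit, while the decoder reports no motion.

In one dimension we are done. The map $F(x)=(x,0)+\Gamma_1(x)$ is periodic, and by \eqref{eq:rule} and \eqref{eq:reset} it is decoded exactly. In higher dimensions the map $(x,0)+\sum_j\Gamma_j(x_j)$ is still periodic, but $D$ does not vanish on linear combinations of several $\Gamma_j'$. Nor does it help to confine the $j$th reset to a thin slab perpendicular to $\e_j$, because the slabs cross. We shall break the slabs into small pieces, and bend the later ones around the earlier ones.

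\paragraph{Taking turns.}
We regard functions on $\T^d$ as periodic functions on $\R^d$. Fix the following data once and for all.

\begin{itemize}
\item A finite cover of $\T^d$ by open cubes $V_\beta$ of side less than $1$. The preimage of $V_\beta$ in $\R^d$ is the disjoint union of the integer translates of one cube. For $x$ in this preimage, let $n_\beta(x)\in\Z^d$ name the translate containing $x$. Then $n_\beta$ is locally constant, $n_\beta(x+a)=n_\beta(x)+a$ for $a\in\Z^d$, and $|n_\beta(x)-x|\le C$.

\item Smooth functions $\rho_\beta,\sigma_\beta:\T^d\to[0,1]$, compactly supported in $V_\beta$, such that $\sum_\beta\rho_\beta=1$ and $\sigma_\beta=1$ on the support of $\rho_\beta$.

\item Pairwise disjoint closed intervals $I_\beta\subset(0,1)$ of positive length, and smooth functions $b_\beta:\R\to[0,1]$ of period $1$, with pairwise disjoint supports, such that $b_\beta=1$ on $I_\beta$ and $b_\beta(0)=0$.

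\item Smooth nondecreasing ``staircases'' $s_\beta:\R\to\R$ with $s_\beta(0)=0$, $s_\beta(t+1)=s_\beta(t)+1$, and $s_\beta'=0$ outside $I_\beta+\Z$. Note that $|s_\beta(t)-t|\le1$.
\end{itemize}

The $j$th coordinate will have a phase $q_j(x)$. Within the cube $V_\beta$, it will be reset while this phase passes through $I_\beta$ modulo $1$.

\begin{lemma}\label{lem:turns}
For every integer $M\ge1$ there are smooth functions $q_1,\dots,q_d:\R^d\to\R$ such that
\begin{enumerate}
\item[(i)] $q_j(x+a)=q_j(x)+Ma_j$ for all $a\in\Z^d$;
\item[(ii)] $|\nabla q_j|\le CM^j$;
\item[(iii)] the sets $K_{j\beta}=\{x:\rho_\beta(x)\neq0,\ q_j(x)\in I_\beta+\Z\}$ are pairwise disjoint.
\end{enumerate}
\end{lemma}

\begin{proof}
We define maps $Q^0,\dots,Q^d:\R^d\to\R^d$, starting from $Q^0(x)=Mx$. Given $Q^{j-1}$, let $q_j$ be its $j$th coordinate, and put
\begin{equation}\label{eq:rec}
w_{j\beta}=\sigma_\beta\cdot b_\beta(q_j),\qquad
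Q^j=Q^{j-1}+\sum_\beta w_{j\beta}\,\bigl(Mn_\beta-Q^{j-1}\bigr).
\end{equation}
Each summand, extended by zero where $n_\beta$ is undefined, is smooth.

If $Q^{j-1}(x+a)=Q^{j-1}(x)+Ma$ for all $a\in\Z^d$, then both $w_{j\beta}$ and $Mn_\beta-Q^{j-1}$ are periodic, and $Q^j$ satisfies the same identity. This proves (i).

For given $j$ and $x$, at most one weight $w_{j\beta}(x)$ is nonzero. So $Q^j(x)$ is a convex combination of $Q^{j-1}(x)$ and one of the vectors $Mn_\beta(x)$, and by induction $|Q^j(x)-Mx|\le CM$. Thus $|Mn_\beta-Q^{j-1}|\le CM$ wherever $n_\beta$ is defined. Also $|\nabla w_{j\beta}|\le C(1+\|dQ^{j-1}\|)$. Differentiating \eqref{eq:rec} gives $\|dQ^j\|\le CM(1+\|dQ^{j-1}\|)$. Since $\|dQ^0\|=M$, this proves (ii).

For a fixed $j$ the sets $K_{j\beta}$ are disjoint because the intervals $I_\beta$ are. Now let $x\in K_{j\beta}$ with $j<d$. Then $w_{j\beta}(x)=1$, so $Q^j(x)=Mn_\beta(x)$ is an \emph{integer} vector. Hence $q_{j+1}(x)$ is an integer, all the weights of step $j+1$ vanish at $x$, and $Q^{j+1}(x)=Q^j(x)$. Repeating the argument, $q_l(x)$ is an integer for every $l>j$. No interval $I_\gamma$ contains an integer, so $x$ lies in no $K_{l\gamma}$ with $l>j$.
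\end{proof}

\paragraph{The tuning curves.}
Define
\begin{equation}\label{eq:code}
F(x)=(x,0)+\frac1M\sum_{j,\beta}\rho_\beta(x)\,\Gamma_j\bigl(s_\beta(q_j(x))\bigr).
\end{equation}
Replacing $x$ by $x+a$, with $a\in\Z^d$, adds $(a,0)$ to the first term. By (i) and \eqref{eq:reset} it subtracts $(a,0)$ from the second. So $F$ is a smooth code with $d+2$ populations. Its derivative is $A_xv=(v,0)+U+R$, where
\begin{align*}
U&=\frac1M\sum_{j,\beta}\rho_\beta\,s_\beta'(q_j)\,dq_j(v)\;\Gamma_j'\bigl(s_\beta(q_j)\bigr),\\
R&=\frac1M\sum_{j,\beta}d\rho_\beta(v)\,\Bigl[\Gamma_j\bigl(s_\beta(q_j)\bigr)-\Gamma_j(q_j)\Bigr].
\end{align*}
We were free to subtract $\Gamma_j(q_j)$ in $R$ because $\sum_\beta d\rho_\beta=0$. The bracket is bounded, since $|s_\beta(t)-t|\le1$, and therefore $|R|\le C|v|/M$.

The term $U$ may be large. However, its $(j,\beta)$ summand vanishes outside $K_{j\beta}$. By (iii), $U$ is a real multiple of a single vector $\Gamma_j'(t)$, and so $D((v,0)+U)=v$ by \eqref{eq:rule} and \eqref{eq:reset}. As $D$ is Lipschitz,
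\[
|D(A_xv)-v|\le C|R|\le C|v|/M.
\]
By (ii) we have $|A_xv|\le CM^{d-1}|v|$. Finally, once the error is at most $\frac12$, we have $\frac12|v|\le|D(A_xv)|\le C|A_xv|$. Taking $M=\lceil C/\eps\rceil$ we arrive at our main result.

\begin{theorem}\label{thm:upper}
For every $d\ge1$ and $0<\eps\le\frac12$ there is a smooth code with $d+2$ populations for which the decoder \eqref{eq:decoder} has worst-case error at most $\eps$, and
\[
C^{-1}|v|\le|A_xv|\le C\eps^{-(d-1)}|v|\qquad\text{for all $x$ and $v$.}
\]
\end{theorem}

The theorem also applies to finite steps. We have $F(x+h)-F(x)=A_xh+o(|h|)$ uniformly in $x$, so
\[
\bigl|D\bigl(F(x+h)-F(x)\bigr)-h\bigr|\le2\eps|h|
\]
for all $h$ shorter than a threshold that depends on $\eps$. Summing such steps integrates any path with an error of at most $2\eps$ times its length.

The curves \eqref{eq:code} are intricate, but they can be approximated by combining ordinary grid cells. Let $g$ be a smooth periodic bump with no vanishing Fourier coefficient, such as $\exp(\sum_j\cos2\pi x_j)$. Every trigonometric polynomial is the convolution of $g$ with another one, and the Riemann sums of this convolution converge in $C^1$. Linear combinations of shifts of $g$ are therefore dense in $C^1(\T^d)$. Because $D$ is Lipschitz, a $C^1$-small change of the code changes the error only slightly. Hence a sufficiently large module of shifted copies of $g$ can be read to any accuracy through $d+2$ linear outputs. By Theorem \ref{thm:lower}, no module can be read accurately through fewer.

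\section{The price in sensitivity}
\label{sec:price}

Suppose now that the populations have independent Gaussian noise of unit variance. The Fisher information at $x$ in the unit direction $v$ is then $|A_xv|^2$. Define the \emph{condition number} of the code by
\[
\kappa=\frac{\max_{x,\,|v|=1}|A_xv|}{\min_{x,\,|v|=1}|A_xv|},
\]
with $\kappa=\infty$ if the denominator vanishes. Thus $\kappa^2$ is the ratio of the largest Fisher information to the smallest. Following \cite{P}, let us bound the signal power, say by $\sum_l|\nabla f_l(x)|^2\le d$ for all $x$. The smallest Fisher information is then at most $1$, with equality exactly when $A_x^TA_x=I$ everywhere. In this sense the most sensitive codes are, up to scale, those with $\kappa=1$. (For noise with a nonsingular covariance matrix $\Sigma$, the lower bounds below apply to the code $\Sigma^{-1/2}F$.)

Theorem \ref{thm:upper} gives $\kappa\le C\eps^{-(d-1)}$. Must the condition number grow as the error shrinks?

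\paragraph{Fewer than $2d$ populations.}
We use the fact that, for every $C^1$ map $G:\T^d\to\R^d$,
\begin{equation}\label{eq:degree}
\int_{\T^d}\det(I-dG_x)\,dx=1.
\end{equation}
Indeed, the integral is the degree of the self-map $x\mapsto x-G(x)$ of the torus, which is homotopic to the identity.

Consider a code with $\kappa<\infty$ and $m=d+k$ populations, where $0\le k<d$, together with any decoder. Suppose that $E(x_0)\le\eps<1$ at some point $x_0$. Put $A=A_{x_0}$, let $A^+=(A^TA)^{-1}A^T$ be its left inverse, and let
\[
B_x=I-A^+A_x.
\]
Then $\|B_x\|\le1+\kappa$, and $\int\det B_x\,dx=1$ by \eqref{eq:degree} with $G=A^+F$.

The image of $A$ has codimension $k$, so the vectors $w$ for which $A_xw$ lies in this image form a subspace $S_x$ of dimension at least $d-k$. For nonzero $w\in S_x$, the vector $v=A^+A_xw$ satisfies $Av=A_xw\ne0$. The decoder gives the same answer for $v$ at $x_0$ as for $w$ at $x$. Therefore
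\[
|w-v|\le E(x)|w|+\eps|v|\le(E(x)+\eps)|w|+\eps|w-v|.
\]
Since $w-v=B_xw$, this says that $|B_xw|\le\eta(x)|w|$ on $S_x$, where $\eta(x)=(E(x)+\eps)/(1-\eps)$. Hadamard's inequality, in an orthonormal basis whose first $d-k$ vectors lie in $S_x$, now gives both
\[
|\det B_x|\le\eta(x)^{d-k}(1+\kappa)^k
\qquad\text{and}\qquad
|\det B_x|\le\eta(x)(1+\kappa)^{d-1}.
\]
If the worst-case error is at most $\eps\le\frac12$, then $\eta\le4\eps$, and we integrate the first bound. If the mean error is less than $\eps<1$, then a suitable $x_0$ exists, and integrating the second bound gives $1-\eps\le2\eps(1+\kappa)^{d-1}$. Together these yield the following.

\begin{theorem}\label{thm:price}
Consider a code with $d+k$ populations, $0\le k<d$, and finite condition number $\kappa$. Every decoder has mean error at least $\frac13(1+\kappa)^{-(d-1)}$. If some decoder has worst-case error at most $\eps\le\frac12$, then
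\[
(1+\kappa)^k\,(4\eps)^{d-k}\ge1.
\]
\end{theorem}

An exact readout makes every $A_x$ injective, so that $m\ge d$ and $\kappa<\infty$. Hence an exact readout needs at least $2d$ populations.

Intermediate numbers of populations have intermediate prices. For $2\le k<d$, split the coordinates into $p=\lfloor k/2\rfloor$ groups of size at most $\lceil d/p\rceil$, and apply Theorem \ref{thm:upper} to each group. This uses $d+2p\le d+k$ populations. So the infimum $\kappa^*$ of the condition numbers that permit worst-case error $\eps\le\frac12$ with $d+k$ populations satisfies
\begin{equation}\label{eq:tradeoff}
C^{-1}(1/\eps)^{d/k-1}\le\kappa^*\le C\,(1/\eps)^{\lceil d/p\rceil-1}.
\end{equation}

For the particular decoder \eqref{eq:decoder}, the exponent $d-1$ of Theorem \ref{thm:upper} is the best possible. To see this, let $d\ge2$, let $F=(G,H)$ have worst-case error at most $\eps\le\frac12$, and put $B_x=I-dG_x$. Then $|\phi(dH_xv)-B_xv|\le\eps|v|$. Let $\mu$ be the second singular value of $dH_x$. The three numbers $\mu e^{2\pi il/3}$ are the images under $dH_x$ of three vectors of length at most $1$ with sum zero. The first coordinate of $\phi$ equals $\mu$ at each of these numbers, so adding the three inequalities gives $\mu\le\eps$. There is thus a hyperplane on which $|dH_xv|\le\eps|v|$, and hence $|B_xv|\le C\eps|v|$ and $|A_xv|\le C|v|$. The last bound implies $\|B_x\|\le C\kappa$. Now \eqref{eq:degree} and Hadamard's inequality give $1\le C\kappa\,\eps^{d-1}$.

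\paragraph{Exactly $2d$ populations.}
The sign ambiguity of two sinusoids arises because a circle has opposite tangents. A regular polygon with an odd number of sides has none. Let $n\ge3$ be odd, and let $\theta:\R\to\R$ be a smooth function with
\begin{equation}\label{eq:phase}
\theta(t+1/n)=\theta(t)+2\pi/n,
\end{equation}
whose value is a multiple of $2\pi/n$ for all $t\in[0,1]$ outside a set of measure $\eps/(2d)$. A shift by $1/n$ multiplies $e^{i\theta(t)}$ by $e^{2\pi i/n}$, so this function has period $1$ and mean zero. Let $c$ be its primitive of mean zero. It traces a polygon with rounded corners at unit speed, and
\begin{equation}\label{eq:sym}
c(t+1/n)=e^{2\pi i/n}c(t),
\end{equation}
because the two sides have the same derivative and the same mean. Condition \eqref{eq:phase} is an instance of equation (3) of \cite{P}, so the real part of $c$ belongs to the family of near-sinusoids found there.

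The code $F^0(x)=(c(x_1),\dots,c(x_d))\in\C^d$ has $2d$ populations and $\kappa=1$. Decode each coordinate by the map $re^{i\alpha}\mapsto r\cos n\alpha$. Since $n$ is odd, the estimate of $v_j$ is $v_j\cos n\theta(x_j)$, whatever the sign of $v_j$. Thus $E(x)\le2$ everywhere, and $E(x)=0$ outside a set of measure at most $\eps/2$. The mean error is at most $\eps$.

Can the tuning curves be shifts of one another? Let $f(x)=\sum_j\operatorname{Re}c(x_j)$, and choose shifts $a^0,\dots,a^{2d-1}\in\frac1n\Z^d$. By \eqref{eq:sym}, the code with components $f(x+a^l)$ is $LF^0$, where $L:\C^d\to\R^{2d}$ is the real-linear map
\[
(Lw)_l=\operatorname{Re}\sum_{j=1}^d e^{2\pi ia^l_j}\,w_j.
\]
For the values $a^l_j=(2j-1)l/(4d)$ we would have $|Lw|^2=d\,|w|^2$, because for $1\le j,j'\le d$
\[
\sum_{l=0}^{2d-1}e^{2\pi il(j-j')/(2d)}=2d\,\delta_{jj'},\qquad
\sum_{l=0}^{2d-1}e^{2\pi il(j+j'-1)/(2d)}=0.
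\]
Round these values to multiples of $1/n$. As $n$ grows, $L$ becomes invertible and its condition number tends to $1$. Applying $L^{-1}$ before the previous decoder leaves the error unchanged.

\begin{theorem}\label{thm:2d}
For all $\eps,\delta>0$ there are smooth codes with $2d$ populations that can be decoded with mean error at most $\eps$: one with $\kappa=1$, and one with $\kappa\le1+\delta$ whose tuning curves are shifts of a single function.
\end{theorem}

By Theorems \ref{thm:price} and \ref{thm:2d}, under any fixed bound $\kappa\le\kappa_0$ with $\kappa_0\ge1$, arbitrarily small mean error is possible if and only if there are at least $2d$ populations.

\section{Beyond the torus}

An animal also has to track rotations of its head, and its velocity relative to its own body axes. Such quantities are linear in the small motion, but in general they are not the changes of any coordinates, even locally. In other words, they are differential $1$-forms that need not be closed. It turns out that the same decoder reads them too.

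Let $X$ be a compact Riemannian manifold without boundary, of any dimension, and let $\omega$ be a smooth $1$-form on $X$ with values in $\R^d$. Using local coordinates and cutoff functions, write
\[
\omega=\sum_{\nu=1}^Na_\nu\,dp_\nu\;\e_{j(\nu)},
\]
with smooth functions $a_\nu,p_\nu:X\to\R$. In this section constants may depend on this decomposition.

Given $\delta>0$, cover $X$ by finitely many open sets $V_\beta$ on each of which every $p_\nu$ varies by at most $\delta$, and pick points $x_\beta\in V_\beta$. Choose $\rho_\beta,\sigma_\beta,I_\beta,b_\beta,s_\beta$ for this cover as in Section \ref{sec:upper}. Run the recursion \eqref{eq:rec} for $N$ steps, with maps $X\to\R^N$, starting from $Q^0=M(p_1,\dots,p_N)$. In place of $Mn_\beta$ use the constant integer vector with coordinates $\lfloor Mp_\nu(x_\beta)\rfloor$. This yields smooth functions $q_1,\dots,q_N$ on $X$. The proof of (iii) in Lemma \ref{lem:turns} used only the integrality of the vectors $Mn_\beta$, so the sets $K_{\nu\beta}$ are again pairwise disjoint. Since each step is a convex combination, we also have $|q_\nu-Mp_\nu|\le M\delta+1$.

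Now put
\[
T_\nu=\bigl(p_\nu\e_{j(\nu)},0\bigr)+\frac1M\sum_\beta\rho_\beta\,\Gamma_{j(\nu)}\bigl(s_\beta(q_\nu)\bigr),
\qquad F=\sum_\nu a_\nu T_\nu.
\]
By \eqref{eq:reset} the function $\Gamma_j(t)+(t\e_j,0)$ is periodic, hence bounded. It follows that $|T_\nu|\le\delta+C/M$. For a tangent vector $v$,
\[
dF(v)=(\omega(v),0)+U+R+\sum_\nu da_\nu(v)\,T_\nu,
\]
where $U$ and $R$ are the sums of Section \ref{sec:upper}, taken over $(\nu,\beta)$ and with an extra factor $a_\nu$ in each summand. As before, $U$ is a multiple of a single vector $\Gamma_j'(t)$. Also $|R|\le C_\delta|v|/M$, where $C_\delta$ depends on the cover but not on $M$. Hence
\[
|D(dF(v))-\omega(v)|\le\bigl(C\delta+C_\delta/M\bigr)|v|,
\]
after enlarging $C_\delta$, with $C$ independent of $\delta$ and $M$. We choose first $\delta$ small and then $M$ large.

For the converse, suppose that $\omega_x:T_xX\to\R^d$ is invertible at every point. The proof of Theorem \ref{thm:lower} then applies word for word to the matrices $A_x=dF_x\circ\omega_x^{-1}$. It used only that they depend continuously on a point of a compact space, and that every linear function of $F$ has a critical point.

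\begin{theorem}\label{thm:forms}
Let $\omega$ be a smooth $\R^d$-valued $1$-form on a compact Riemannian manifold $X$ without boundary, and let $D$ be the decoder \eqref{eq:decoder}. For every $\eps>0$ there is a smooth map $F:X\to\R^{d+2}$ with
\[
|D(dF(v))-\omega(v)|\le\eps|v|\qquad\text{for all tangent vectors }v.
\]
If $\omega$ is invertible at every point, then for every $C^1$ map $F:X\to\R^{d+1}$ and every decoder $D'$ there is a tangent vector $v\neq0$ with $|D'(dF(v))-\omega(v)|\ge|\omega(v)|$.
\end{theorem}

In particular the count $d+2$ holds for every period lattice, including the triangular one. Taking $X=SO(3)$, we find that five populations tuned to head orientation, and no fewer, allow the angular velocity to be read to any accuracy from the changes in their rates.

\section{Discussion}

How many populations does it take to compute a displacement from a change in firing rates? In the model studied here there are two answers. If the tuning curves are unconstrained and the readout is to be arbitrarily accurate everywhere, the number is $d+2$. If the sensitivity must stay uniform to within a fixed factor and the readout is to be arbitrarily accurate on average, it is $2d$. The two agree only in the plane, where both confirm the four populations predicted in \cite{P}. In space they are five and six. We do not suggest that the finely structured curves \eqref{eq:code} occur in animals. Rather, they show that the case for a sixth population in an approximate readout rests on constraints such as sensitivity, and Theorem \ref{thm:price} makes that case quantitative.

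Three questions remain open. The exponents in \eqref{eq:tradeoff} do not match. The least number of populations for an \emph{exact} readout lies between $\max(d+2,2d)$ and $3d$, and we have not determined it for $d\ge2$. Finally, our $d+2$ tuning curves have different shapes, and for $d\ge2$ we do not know whether they can all be shifts of one function.

\end{document}
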